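# The exact minimax constant for pointwise drift estimation in diffusion processes under a fixed weak Hölder condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate at one point the drift of a continuously observed scalar diffusion with unit diffusion coefficient. The loss is the absolute error, and the drift satisfies a weak Hölder condition with known exponent $\beta$ and constant $\delta$. Earlier efficiency theorems for these classes let $\delta$ tend to zero. We find the limit of the minimax risk on ergodic neighborhoods of fixed diameter for every $\delta>0$ and $\beta>1$. It involves the value $C_\beta$ of a Gaussian problem, which we bound explicitly and approximate by finite-dimensional problems. A nonlinear sequential estimator attains the limit. When the error is normalized by the local time, this estimator satisfies a nonasymptotic upper bound with leading constant $C_\beta$ for every $\beta>0$. This bound covers locally bounded, nonexplosive drifts obeying the weak Hölder condition, and needs neither continuity nor recurrence.

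*Key words:* Asymptotic efficiency; Drift; Local time; Minimax; Sequential estimation; Weak Hölder class

## 1 Introduction

We observe a trajectory of the diffusion

$$dX_t=S(X_t)\,dt+dB_t,\qquad 0\le t\le T,\tag{1}$$

driven by a standard Brownian motion $(B_t)$. The aim is to estimate the value $S(x_0)$ of the unknown drift with the smallest possible maximal absolute error.

Kernel estimators for this model go back to Banon (1978) and Pham (1981). Spokoiny (2000) studied pointwise adaptation. Exact adaptive constants were obtained by Dalalyan (2005) for an integrated risk, and by Strauch (2016) for a pointwise risk whose rate contains a logarithmic factor. Pointwise rates without ergodicity appear in Delattre, Hoffmann and Kessler (2002), who normalize by the local time, and in Loukianova and Loukianov (2008).

For known smoothness, sharp local results are due to Galtchouk and Pergamenshchikov (2005, 2006). The second paper uses the weak Hölder condition

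$$|\Omega_h(D)|\le\delta h^\beta,\qquad \Omega_h(D)=\int_{-1}^1\big(D(x_0+zh)-D(x_0)\big)\,dz,\tag{2}$$

on the difference $D$ between the drift and the centre of a shrinking neighborhood. Brua (2008), the work closest to ours, keeps the diameter of the neighborhood fixed. Galtchouk and Pergamenshchikov (2015) treat discrete data. In these last three papers the process is ergodic, the drift is differentiable, $1<\beta<2$, and efficiency is obtained as $\delta\to0$. The bias then disappears and the constant is $\mathbb E|\xi|$, where $\xi\sim\mathcal N(0,1)$.

For a fixed constant the bias matters, already in regression and white noise models. The best linear estimators are known there (Sacks and Ylvisaker, 1981), but they can be improved (Sacks and Strawderman, 1982). The bounds of Donoho and Liu (1991), Donoho (1994) and Young (2026) locate the one-dimensional minimax risk up to a numerical factor.

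We solve the problem of Brua (2008) for fixed $\delta$. If (2) is required for all $h$, as in that paper, the minimax risk converges to

$$C_\beta\big(\delta\sqrt{q^*/2}\big)^{1/(2\beta+1)}.$$

Here $\beta>1$, $q^*$ is the supremum of the invariant densities at $x_0$, and $C_\beta$ is the value of a Gaussian problem. If (2) is required only at $h=T^{-1/(2\beta+1)}$, the limit has the form $\mathbb E|\xi+\delta\sqrt{q/2}|$. It follows that the lower bound $\mathbb E|\xi|$ stated by Brua holds for the second class but fails for the first when $\delta$ is small (Remark 3.8). Our main upper bound is more general: it holds for all $\beta>0$ and does not depend on the behavior of the drift away from $x_0$.

Several ideas are borrowed. Renormalization to a Gaussian problem is that of Low (1992) and Donoho and Low (1992). We truncate the observations at a prescribed local time, separately at each point of the state space. This device comes from the equivalence mapping of Dalalyan and Reiß (2006), and the resulting white noise is studied by Aïdékon, Hu and Shi (2020). Delattre and Hoffmann (2002) obtained a mixed Gaussian approximation for a null recurrent model. These equivalence theorems assume a smooth drift, so we use exact identities instead.

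Section 2 defines the classes and the risks. Section 3 contains the lower bound, the sequential procedure, the upper bound and their consequences. All proofs are in Section 4.

## 2 Statement of the problem

Let $\mathcal S$ be the set of locally bounded Borel functions $S$ for which the weak solution of (1) does not explode. The initial value $X_0$ is an arbitrary fixed number. We call $S$ recurrent or ergodic if the process is, and in the latter case $q_S\propto\exp(2\int_0^\cdot S)$ is the invariant density. Let $\lambda_t(y)$ be the jointly continuous local time of $X$, and write $\lambda_T=\lambda_T(x_0)$.

Fix $\beta>0$, $\delta>0$ and a known centre $S_0\in\mathcal S$, possibly zero. The upper bound will hold on a large class and the lower bound on a small one.

* For $K\ge1$, $\mathcal V_K(S_0)$ consists of the $S\in\mathcal S$ such that $|S|\le K$ on $[x_0-1/K,x_0+1/K]$ and $D=S-S_0$ satisfies (2) for $0<h\le1/K$.
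* For $\rho>0$, $\mathcal N_\rho(S_0)$ consists of the functions $S_0+D$, where $D\in C^\infty$ vanishes outside $[x_0-\rho,x_0+\rho]$, satisfies (2) for all $h>0$, and has $\|D^{(j)}\|_\infty\le\rho$ for all integers $0\le j<\beta$.

Note that $\mathcal N_\rho(S_0)\subset\mathcal V_K(S_0)$ for large $K$.

We also recall the setting of Brua (2008). Let $0<B_*<M<L$, and let $\Sigma_{L,M}$ be the set of functions with $|S(0)|\le L$ whose difference quotients lie in $[-L,-M]$. Let $\mathcal D$ be the set of differentiable $D$ with $\sup_x(|D(x)|+|D'(x)|)\le B_*$. For $S_0\in\Sigma_{L,M}$ put

$$\mathcal U_{\delta,\beta}(S_0)=\{S_0+D:\ D\in\mathcal D,\ (2)\text{ holds for all }h>0\},$$

$$\mathcal R_{\delta,\beta}(\tilde S_T,S_0)=\sup_{S\in\mathcal U_{\delta,\beta}(S_0)}\sqrt{2q_S(x_0)}\,\varphi_T\,\mathbb E_S|\tilde S_T-S(x_0)|,\qquad\varphi_T=T^{\beta/(2\beta+1)}.\tag{3}$$

We write $\mathcal R^\circ_{\delta,\beta}$ for the same risk when (2) is imposed only at $h_T=T^{-1/(2\beta+1)}$.

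Without ergodicity, the local time plays the role of the sample size. Set

$$h(n)=\Big(\frac2{\delta^2n}\Big)^{1/(2\beta+1)},\qquad\psi(n)=\frac\delta2h(n)^\beta=\frac1{\sqrt{2nh(n)}},\tag{4}$$

and define the normalized error

$$\mathcal E(\tilde S_T,S)=|\tilde S_T-S(x_0)|/\psi(\lambda_T),\qquad\psi(0)=\infty.$$

A *weight* is a function $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and for which $u\mapsto\chi(e^u)$ is Lipschitz. With $\chi_n=\chi(\lambda_T/n)$, the conditional risk on a class $\mathcal V$ is

$$\mathcal R_n^\chi(\tilde S_T,\mathcal V)=\sup_{S\in\mathcal V}\frac{\mathbb E_S\,\chi_n\,\mathcal E(\tilde S_T,S)}{\mathbb E_S\,\chi_n+1/\ln n}.$$

It measures the error given that $\lambda_T/n$ lies in the support of $\chi$. The term $1/\ln n$ discounts drifts for which this event is very unlikely.

Finally, let $\mathcal F$ be the set of locally square integrable $f:[0,\infty)\to\mathbb R$ such that

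$$\Big|\frac1t\int_0^tf(s)\,ds-f(0)\Big|\le t^\beta\quad\text{for all }t>0.$$

For the observation $dY(t)=f(t)\,dt+dW(t)$, $t\ge0$, with $W$ a standard Brownian motion and $Y(0)=0$, define

$$C_\beta=\inf_{\hat\theta}\sup_{f\in\mathcal F}\mathbb E_f|\hat\theta(Y)-f(0)|.\tag{5}$$

## 3 Main results

We start with the lower bound. Infima over $\tilde S_T$ run over all estimators.

**Theorem 3.1** *Let $\beta,\delta,\rho>0$ and let $S_0\in\mathcal S$ be recurrent.*

*(i) Let $\chi$ be a weight vanishing outside $[1,b]$. If $n=n_T\to\infty$ and $\liminf_T\mathbb E_{S_0}\chi_n>0$, then*
$$\liminf_{T\to\infty}\inf_{\tilde S_T}\mathcal R_n^\chi(\tilde S_T,\mathcal N_\rho(S_0))\ge C_\beta/b.$$

*(ii) If $S_0$ is ergodic, then*
$$\liminf_{T\to\infty}\inf_{\tilde S_T}\sup_{S\in\mathcal N_\rho(S_0)}\mathbb E_S\,\mathcal E(\tilde S_T,S)\ge C_\beta.$$
*This remains true with $\psi(Tq_{S_0}(x_0))$ in place of $\psi(\lambda_T)$.*

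For example, (i) applies to $S_0=0$ with $n=\sqrt T$, any $b>1$ and any nonzero weight vanishing outside $[1,b]$.

The estimator uses a finite version of (5). For an integer $N\ge2$ let $t_j=N^{j/((2\beta+1)N)}$, $-3N\le j\le N$. Let $C_{\beta,N}$ be the minimax absolute error for estimating $\theta\in\mathbb R$ from

$$Z_j=\theta+d_j+W(t_j)/t_j,\qquad|d_j|\le t_j^\beta,\qquad-3N\le j\le N,\tag{6}$$

where the $d_j$ are unknown. Let $\mathcal F_0$ be the set of infinitely differentiable $f\in\mathcal F$ that are constant near $0$ and have bounded support.

**Proposition 3.2** *There is $c=c(\beta)$ such that*
$$C_\beta\le C_{\beta,N}\le C_\beta+c\,\frac{\ln N}N.$$
*Moreover, $C_\beta$ is the supremum of the Bayes risks of finitely supported priors on $\mathcal F_0$.*

For each $N$ fix a Borel rule $\Psi_N$ for (6) with maximal risk at most $C_{\beta,N}+1/N$. These rules depend on $\beta$ only.

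For a level $n>0$ and a bandwidth $h>0$ define the sequential estimate

$$\hat S_n(h)=\frac1{2nh}\int_0^T\mathbb I_{\{|X_t-x_0|\le h\}}\,\mathbb I_{\{\lambda_t(X_t)<n\}}\,dX_t-\frac12\Omega_h(S_0).\tag{7}$$

Thus sampling at a point stops when the local time at that point reaches $n$. Put $m=6\beta+5$ and $n_k=k^m$. For $k\ge2$, using the grid with $N=k^2$, let

$$\check S_k=\Big[\psi(n_k)\,\Psi_{k^2}\Big(\big(\hat S_{n_k}(t_jh(n_k))/\psi(n_k)\big)_j\Big)\Big]_k,$$

where $[\,\cdot\,]_k$ is the projection on $[-k,k]$. With $w(x)=(1-|x|)_+$, our estimator is

$$S_T^*=\sum_{k\ge2}w\big(\lambda_T^{1/m}-k-2\big)\,\check S_k.\tag{8}$$

At most two terms are nonzero, and $|S_T^*|\le\lambda_T^{1/m}$.

Two lemmas describe the procedure. In both, $S\in\mathcal S$ is recurrent, $n,r>0$ and $I=[x_0-r,x_0+r]$.

**Lemma 3.3** *For bounded Borel $\phi$ vanishing outside $I$, the variables*
$$\mathbb W(\phi)=n^{-1/2}\int_0^\infty\phi(X_t)\,\mathbb I_{\{\lambda_t(X_t)<n\}}\,dB_t$$
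*form a standard Gaussian white noise on $I$. For every $T$ there is a random variable $\Lambda$, independent of $\mathbb W$, such that*
$$\min_{y\in I}\lambda_T(y)\le\Lambda\le\max_{y\in I}\lambda_T(y).$$

**Lemma 3.4** *Assume that $|S|\le K$ on $I$ and $40r\max(K,1/n)\le\varepsilon\le1$. There is an event $G$ with*
$$\mathbb P_S(G^c)\le\frac{12}\varepsilon\exp\Big(-\frac{\varepsilon^2n}{3200\,r}\Big)$$
*on which the following holds for all $t\ge0$ and $y\in I$. If $\lambda_t(x_0)\ge n$, then $|\ln(\lambda_t(y)/\lambda_t(x_0))|\le\varepsilon$. If $\lambda_t(x_0)\le n$, then $\lambda_t(y)\le e^\varepsilon n$.*

The upper bound requires no recurrence.

**Theorem 3.5** *Let $\beta,\delta>0$, $K\ge1$, $S_0\in\mathcal S$, and let $\chi$ be a weight. There are $c$ and $n_*$, depending only on $\beta,\delta,K,\chi$, such that for all $n\ge n_*$, $T>0$ and $S\in\mathcal V_K(S_0)$,*
$$\mathbb E_S\,\chi_n\,\mathcal E(S_T^*,S)\le C_\beta\,\mathbb E_S\,\chi_n+c\,n^{-1/(6\beta+5)}.\tag{9}$$
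*In particular, $\mathcal R_n^\chi(S_T^*,\mathcal V_K(S_0))\le C_\beta$ for all $T$ once $n$ is large enough. If $\lambda_T\to\infty$ in probability uniformly on a set $\mathcal V\subset\mathcal V_K(S_0)$, then*
$$\limsup_{T\to\infty}\sup_{S\in\mathcal V}\mathbb E_S\,\mathcal E(S_T^*,S)\le C_\beta.$$

We now return to the risk (3).

**Theorem 3.6** *Let $S_0\in\Sigma_{L,M}$, $\beta>1$ and $\delta>0$.*

*(i) With $q^*=\sup\{q_S(x_0):S\in\mathcal U_{\delta,\beta}(S_0)\}$,*
$$\lim_{T\to\infty}\inf_{\tilde S_T}\mathcal R_{\delta,\beta}(\tilde S_T,S_0)=\lim_{T\to\infty}\mathcal R_{\delta,\beta}(S_T^*,S_0)=C_\beta\big(\delta\sqrt{q^*/2}\big)^{1/(2\beta+1)}.$$

*(ii) With $q^\circ=\sup\{q_{S_0+D}(x_0):D\in\mathcal D\}$,*
$$\lim_{T\to\infty}\inf_{\tilde S_T}\mathcal R^\circ_{\delta,\beta}(\tilde S_T,S_0)=\mathbb E\big|\xi+\delta\sqrt{q^\circ/2}\big|.$$

The next proposition locates $C_\beta$ and explains why the rules $\Psi_N$ cannot be taken linear. It adapts to $\mathcal F$ the hardest-subfamily argument of Donoho and Liu (1991) and the phenomenon found by Sacks and Strawderman (1982).

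**Proposition 3.7** *Let $v_\beta=(2\beta+2)/(2\beta+1)$. The smallest maximal risk over $\mathcal F$ of an affine rule $a+\int Q\,dY$, with $Q\in L^2$ of bounded support, is*
$$A_\beta=\min_{h>0}\mathbb E\big|\tfrac12v_\beta h^\beta+\sqrt{v_\beta/h}\;\xi\big|.$$
*Furthermore,*
$$\sup_{h>0}\,2(\beta+1)h^\beta\,\mathbb P\big(\xi>\beta\sqrt{v_\beta}\,h^{\beta+1/2}\big)\le C_\beta<A_\beta.$$

**Remark 3.8** The limit in Theorem 3.6(i) tends to zero with $\delta$. Hence Theorem 3.1 of Brua (2008) cannot hold for small $\delta$ with the class as printed there. The perturbation used in its proof, of height $u/\varphi_T$, has $\Omega_{h_T}=0$ but $\Omega_{2h_T}=-uh_T^\beta$. It therefore leaves the class when $|u|>2^\beta\delta$. Under the one-bandwidth condition, used by Galtchouk and Pergamenshchikov (2015), this difficulty does not arise. Part (ii) then sharpens the lower bound for each $\delta>0$ and recovers $\mathbb E|\xi|$ as $\delta\to0$.

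**Remark 3.9** The centre enters (8) only through $\Omega_h(S_0)$. Brua's upper bound assumes a condition implying $\Omega_h(S_0)=o(h^\beta)$. In that case one may build (8) with centre $0$ and any $\delta'>\delta$. For large $K$ the corresponding class $\mathcal V_K(0)$ contains $\mathcal U_{\delta,\beta}(S_0)$, and the upper bound in Theorem 3.6(i) holds with $\delta'$ in place of $\delta$.

**Remark 3.10** We do not obtain a closed form for $C_\beta$. For a null recurrent centre our lower bound concerns the conditional risk only. For a transient centre we give only the upper bound.

## 4 Proofs

We translate the state space so that $x_0=0$. The letter $c$ denotes constants that may change from line to line. The lemmas and propositions of Section 3 are proved in Sections 4.4–4.6, independently of the theorems.

The occupation formula (Revuz and Yor, 1999, Exercise VI.1.15) gives

$$\int_0^t\phi(X_s)\,\mathbb I_{\{\lambda_s(X_s)<n\}}\,ds=\int\phi(y)\,(\lambda_t(y)\wedge n)\,dy.\tag{10}$$

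For a recurrent drift and $t=\infty$, the right side is $n\int\phi$.

In the Gaussian problem, a prior $\pi$ with masses $\pi_i$ at finitely many $f_i\in L^2$ has Bayes risk

$$\mathcal B(\pi)=\mathbb E\min_z\sum_i\pi_i\mathcal L_i|z-f_i(0)|,\qquad\mathcal L_i=\exp\Big(\int f_i\,dW-\tfrac12\|f_i\|_2^2\Big).\tag{11}$$

We use the following *stability property* of Bayes risks. Suppose that the targets $f(0)$ are bounded by $H$. Moving each signal by at most $\varepsilon$ in $L^2$, with the same target, changes the Bayes risk by at most $H\varepsilon$. Indeed, each law moves by at most $\varepsilon/2$ in total variation, and the loss may be assumed bounded by $2H$. Moving each target by at most $\varepsilon$ changes the Bayes risk by at most $\varepsilon$.

### 4.1 Proof of Theorem 3.1

**Lemma 4.1** *Let $S_0$ be recurrent and let $\chi$ be a weight vanishing outside $[1,b]$, $b>1$. Let $\pi$ be a prior on finitely many bounded functions $f_i$ with bounded support. Suppose that $n\to\infty$, $h\to0$ and $nh\to\infty$ as $T\to\infty$. Put*
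$$\psi=(2b^2nh)^{-1/2},\qquad S_i(x)=S_0(x)+\psi f_i(|x|/h).$$
*Then $\mathbb E_{S_i}\chi_n=\mathbb E_{S_0}\chi_n+o(1)$ and, uniformly in $\tilde S_T$,*
$$\psi^{-1}\sum_i\pi_i\,\mathbb E_{S_i}\chi_n|\tilde S_T-S_i(0)|\ge\mathcal B(\pi)\,\mathbb E_{S_0}\chi_n-o(1).\tag{12}$$

*Proof.* Let $I=[-r,r]$, with $r=O(h)$, contain the supports of the $D_i=S_i-S_0$. Apply Lemma 3.3 under $\mathbb P_{S_0}$ at the level $b^2n$. Then $W(t)=\mathbb W(\mathbb I_{[-th,th]})/\sqrt{2h}$ is a Brownian motion on $[0,r/h]$.

By (10), the martingale $\int_0^\cdot D_i(X_t)\mathbb I_{\{\lambda_t(X_t)<b^2n\}}dB_t$ has total bracket $\|f_i\|_2^2$. Its terminal value is $\int f_i\,dW$. Its stochastic exponential is therefore uniformly integrable, with terminal value $\mathcal L_i$. On the event $\Gamma=\{\max_I\lambda_T(y)<b^2n\}$, the value of this exponential at time $T$ is the Girsanov density of $\mathbb P_{S_i}$ with respect to $\mathbb P_{S_0}$. Hence

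$$\mathbb E_{S_i}V\mathbb I_\Gamma=\mathbb E_{S_0}V\mathbb I_\Gamma\mathcal L_i$$

for every nonnegative function $V$ of the observations. So the left side of (12) is at least $\mathbb E_{S_0}\chi_n\mathbb I_\Gamma\Xi$, where $\Xi$ is the minimum in (11).

Apply Lemma 3.4 at the level $n/2$ with a fixed $\varepsilon<\min(\ln2,\ln b)$. The probability of $G$ tends to one under $\mathbb P_{S_0}$ and under each $\mathbb P_{S_i}$. On $G$, the inequality $\chi_n>0$ implies $\Gamma$. Also $|\chi_n-\chi(\Lambda/n)|\le c\varepsilon$ on $G$, both terms being zero if $\lambda_T\le n/2$.

Since $\varepsilon$ is arbitrary, $\chi_n\mathbb I_\Gamma-\chi(\Lambda/n)$ and $\chi_n-\chi(\Lambda/n)$ tend to zero in $\mathbb P_{S_0}$-probability. The variable $\Xi$ has a fixed integrable law and is independent of $\Lambda$. Consequently

$$\mathbb E_{S_0}\chi_n\mathbb I_\Gamma\Xi=\mathbb E_{S_0}\chi_n\cdot\mathbb E\,\Xi+o(1),$$

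which proves (12). The same computation with $\mathcal L_i$ in place of $\Xi$, together with $\mathbb E_{S_i}\chi_n\mathbb I_{\Gamma^c}\to0$, gives the first assertion. $\square$

Take a finitely supported prior on $\mathcal F_0$ and $h=h(b^2n)$, so that $\psi=\psi(b^2n)$. For all $t>0$,

$$|\Omega_{th}(D_i)|=2\psi\Big|\frac1t\int_0^tf_i-f_i(0)\Big|\le2\psi t^\beta=\delta(th)^\beta.$$

The $D_i$ are smooth and $\|D_i^{(j)}\|_\infty=O(h^{\beta-j})$. Thus $S_i\in\mathcal N_\rho(S_0)$ for large $T$.

If $\chi_n>0$, then $\psi(\lambda_T)\le\psi(n)\le b\psi$. Lemma 4.1 now shows that the lower limit in (i) is at least $\mathcal B(\pi)/b$. Proposition 3.2 gives (i).

For (ii), the ergodic theorem gives $\lambda_T/T\to q=q_{S_0}(0)$ almost surely. Choose $n=Tq/\sqrt b$ and a weight with $\chi(\sqrt b)=1$. Then $\mathbb E_{S_0}\chi_n\to1$ and $\psi(Tq)\le b\psi$. So (12) yields the bound $C_\beta/b$ for both normalizations. Let $b\downarrow1$. $\square$

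### 4.2 Proof of Theorem 3.5

It suffices to prove (9) for recurrent $S$. Indeed, for $A\ge1$ the drift $S\mathbb I_{[-A,A]}$ is recurrent and belongs to $\mathcal V_K(S_0)$. The two laws agree on $\{\sup_{t\le T}|X_t|<A\}$, whose probability tends to one as $A\to\infty$. Restricting the left side of (9) to this event and using monotone convergence gives the general case.

Write $\psi_k=\psi(n_k)$. The largest bandwidth used by $\check S_k$ is

$$r_k=k^{2/(2\beta+1)}h(n_k)=(2/\delta^2)^{1/(2\beta+1)}k^{-3}.$$

Below, $k$ is larger than a constant depending only on $\beta,\delta,K$. In particular $k\ge K$ and $r_k\le1/K$. Let $\mathbb W$ and $\Lambda_k$ be given by Lemma 3.3 for $I_k=[-r_k,r_k]$ and the level $n_k$.

**The Gaussian version of $\check S_k$.** Replace $T$ by $\infty$ in (7), and mark the resulting quantities by a superscript $\infty$. By (10),

$$\hat S_{n_k}^\infty(h)=S(0)+\frac12\Omega_h(S-S_0)+\frac{\mathbb W(\mathbb I_{[-h,h]})}{2h\sqrt{n_k}},\qquad h\le r_k.\tag{13}$$

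By (4), the vector $(\hat S^\infty_{n_k}(t_jh(n_k))/\psi_k)_j$ has exactly the form (6), with $\theta=S(0)/\psi_k$. Projection on $[-k,k]$ does not increase the error. Therefore $e_k=|\check S_k^\infty-S(0)|/\psi_k$ is independent of $\Lambda_k$, and Proposition 3.2 gives

$$\mathbb E_Se_k\le C_\beta+c/k.$$

**Replacing $\lambda_T$ by $\Lambda_k$.** Let $G_k$ be the event of Lemma 3.4 for $I_k$, the level $n_k$ and $\varepsilon=k^{-2}$. Since $m>5$,

$$p_k:=\mathbb P_S(G_k^c)\le12k^2e^{-k^4/c}.$$

Define

$$a_k(\ell)=\chi(\ell/n)\,w(\ell^{1/m}-k-2),\qquad\bar a_k(\ell)=\sup_{|u|\le\varepsilon}a_k(\ell e^u).$$

The function $a_k$ vanishes outside $[n_{k+1},n_{k+3}]$ and is Lipschitz in $\ln\ell$ with constant at most $ck$. Both $n_{k+1}/n_k$ and $n_{k+4}/n_{k+3}$ exceed $e^{2\varepsilon}$. Two facts follow on $G_k$.

* If $a_k(\lambda_T)>0$, then $\min_{I_k}\lambda_T(y)\ge n_k$. Hence $\check S_k=\check S_k^\infty$. Also $|\ln(\Lambda_k/\lambda_T)|\le\varepsilon$.
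* If $\bar a_k(\Lambda_k)>0$, then $\Lambda_k>e^\varepsilon n_k$. Hence $\lambda_T>n_k$, $|\ln(\Lambda_k/\lambda_T)|\le\varepsilon$ and $\lambda_T\le n_{k+4}$.

With $J_k=\{n_k\le\lambda_T\le n_{k+4}\}$, we deduce that on $G_k$

$$a_k(\lambda_T)\le\bar a_k(\Lambda_k)\le a_k(\lambda_T)+\frac ck\mathbb I_{J_k}.$$

Off $G_k$ we use $|\check S_k-S(0)|\le2k$. Independence then gives

$$\begin{aligned}\mathbb E_S\,a_k(\lambda_T)\frac{|\check S_k-S(0)|}{\psi_k}&\le\mathbb E_S\bar a_k(\Lambda_k)\,\mathbb E_Se_k+\frac{2kp_k}{\psi_k}\\&\le C_\beta\,\mathbb E_Sa_k(\lambda_T)+\frac ck\mathbb P_S(J_k)+ck^{m}p_k.\end{aligned}$$

On the support of $a_k$ we have $\psi_k/\psi(\ell)\le1+c/k$. So the last bound persists, with another $c$, when $\psi_k$ is replaced by $\psi(\lambda_T)$ on the left.

**Summation.** For large $n$ we have $\sum_ka_k(\lambda_T)=\chi_n$, and only indices $k>n^{1/m}-3$ contribute. Moreover $\sum_k\mathbb P_S(J_k)\le5$. Summing over these indices and applying the triangle inequality to (8) proves (9). The bound on $\mathcal R_n^\chi$ follows because $cn^{-1/m}\le C_\beta/\ln n$ for large $n$.

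For the last assertion take $\chi=1$ on $[2,\infty)$. On $\{\lambda_T\le2n\}$ we have $\mathcal E(S_T^*,S)\le cn$, so

$$\mathbb E_S\,\mathcal E(S_T^*,S)\le C_\beta+cn^{-1/m}+cn\,\mathbb P_S(\lambda_T\le2n).$$

Let $T\to\infty$ and then $n\to\infty$. $\square$

### 4.3 Proof of Theorem 3.6

The drifts $S\in S_0+\mathcal D$ are uniformly bounded at $0$, and their difference quotients lie in $[-L-B_*,-M+B_*]$. Hence $q=q_S(0)$ stays between two positive constants. By dominated convergence, $q$ is continuous under uniform convergence of $S$ within this set. From (4),

$$\sqrt{2q}\,\varphi_T\,\psi(Tq)=\big(\delta\sqrt{q/2}\big)^{1/(2\beta+1)}.\tag{14}$$

Let $F_S$ be the distribution function of $q_S$, and let $v$ be a primitive of $2q(\mathbb I_{\{x>0\}}-F_S(x))/q_S(x)$. The Itô–Tanaka formula gives

$$\lambda_T-Tq=v(X_T)-v(X_0)-\int_0^Tv'(X_t)\,dB_t.$$

As $S$ decreases, $(1-F_S)/q_S$ decreases and $F_S/q_S$ increases. Thus $|v'|\le2$. Also $xS(x)\le c$, so $\mathbb E_SX_T^2\le c(1+T)$. Uniformly in $S\in S_0+\mathcal D$, we get

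$$\mathbb E_S(\lambda_T-Tq)^2\le cT,\qquad T\ge1.\tag{15}$$

**Upper bound in (i).** We have $\mathcal U_{\delta,\beta}(S_0)\subset\mathcal V_K(S_0)$ for some $K$. Fix $b>1$ and a weight equal to one on $[\sqrt b,\infty)$. Apply (9) with $n=Tq/b$. Uniformly in $S$,

$$\mathbb E_S|S_T^*-S(0)|\le\psi(n)(C_\beta+o(1))+cT^{1/m}\,\mathbb P_S(\lambda_T\le Tq/\sqrt b).$$

By (15) the last term is $O(T^{1/m-1})=o(1/\varphi_T)$. Use (14) and let $b\downarrow1$.

**Making room for perturbations.** Let $D\in\mathcal D$ and put

$$e(x)=\tfrac12(D(x)+D(-x))-D(0),\qquad g(x)=\int_0^xe.$$

Then $\Omega_h(D)=2g(h)/h$, and near zero $e(x)=o(|x|)$ and $g(x)=o(x^2)$. Let $\zeta$ be smooth and even, with values in $[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. For $\eta>0$ set $\zeta_\eta=\zeta(\cdot/\eta)$ and

$$D_\eta=D-e+(\zeta_\eta g)'.$$

Then $\Omega_h(D_\eta)=\zeta_\eta(h)\Omega_h(D)$, and $D_\eta=D$ outside $[-2\eta,2\eta]$. Uniformly on that interval, as $\eta\to0$,

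$$D_\eta(x)=D(0)+o(1),\qquad D_\eta'(x)=\frac{1+\zeta_\eta(x)}2D'(x)+\frac{1-\zeta_\eta(x)}2D'(-x)+o(1).$$

Since $|D'(\pm x)|\le B_*-|D(0)|+o(1)$ there, we obtain $\sup(|D_\eta|+|D_\eta'|)\le B_*+o(1)$.

Given $\varepsilon\in(0,1)$, for small $\eta$ the function $\bar D=(1-\varepsilon)D_\eta$ therefore satisfies

$$\sup(|\bar D|+|\bar D'|)<B_*,\qquad|\Omega_h(\bar D)|\le(1-\varepsilon)|\Omega_h(D)|\,\mathbb I_{\{h>\eta\}}.\tag{16}$$

Write $\bar S=S_0+\bar D$ and $\bar q=q_{\bar S}(0)$. By taking $\varepsilon$ and $\eta$ small, $\bar q$ can be made arbitrarily close to $q_{S_0+D}(0)$.

**Lower bound in (i).** Start from $S_0+D\in\mathcal U_{\delta,\beta}(S_0)$. A perturbation allowed in $\mathcal N_\rho$ has $|\Omega_h|\le\min(\delta h^\beta,4\rho)$. Since $\beta>1$, it and its derivative are bounded by $\rho$. So (16) gives $\mathcal N_\rho(\bar S)\subset\mathcal U_{\delta,\beta}(S_0)$ for small $\rho$.

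Apply Theorem 3.1(ii) at the centre $\bar S$ with the deterministic normalization, and let $\rho\to0$. By (14), the lower limit of the minimax risk is at least $C_\beta(\delta\sqrt{\bar q/2})^{1/(2\beta+1)}$. Since $\bar q$ can be taken arbitrarily close to $q^*$, part (i) is proved.

**Upper bound in (ii).** Fix $\varepsilon\in(0,1/4)$ and put $n=(1-2\varepsilon)\lambda_{\varepsilon T}/\varepsilon$. Compute $\hat S_n(h_T)$ from the trajectory on $[\varepsilon T,T]$, restarting the local times at $\varepsilon T$; take the value $0$ if $n=0$. Project the result on a fixed interval containing all possible values of $S(0)$.

Use (15) at times $\varepsilon T$ and $T$, and Lemma 3.4 for the restarted process. Outside an event of probability $O(1/T)$, uniformly in $S$,

$$(1-3\varepsilon)Tq\le n\le\min_{|y|\le h_T}\big(\lambda_T(y)-\lambda_{\varepsilon T}(y)\big).$$

When these inequalities hold, the estimate equals its infinite-horizon version. Given the past at time $\varepsilon T$, that version has the representation (13) at the level $n$. The normalized risk is thus at most

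$$\mathbb E\big|(1-3\varepsilon)^{-1/2}\xi+\delta\sqrt{q^\circ/2}\big|+O(\varphi_T/T).$$

Let $T\to\infty$ and then $\varepsilon\to0$.

**Lower bound in (ii).** Construct $\bar S$ from an arbitrary $D\in\mathcal D$, and put $d=\delta\sqrt{\bar q/2}$. In the Gaussian model consider the signal $u\mathbb I_{(0,1]}$ with target $u+\sigma d$. Here $u$ is uniform on $[-A,A]$, $A>1$, and $\sigma$ is an independent symmetric sign. The statistic $y=Y(1)$ is sufficient.

Restrict the Bayes integral to $|y|\le A-\sqrt A$ and $|u-y|\le\sqrt A$. For fixed $y$, the resulting function of the decision is convex and symmetric about $y$. So the Bayes risk is at least

$$(1-A^{-1/2})\,\mathbb E\,|\xi+d|\,\mathbb I_{\{|\xi|\le\sqrt A\}}.$$

Now discretize $u$ and use the signals $f=uV+\sigma dV_1$. Here $V$ and $V_1$ are smooth, supported in $[0,1]$ and equal to one near $0$. We choose $V$ close to $\mathbb I_{[0,1]}$ in $L^2$ with $\int V=1$, and $0\le V_1\le1$ with small support. By stability, we obtain finitely supported priors whose Bayes risks exceed any given number below $\mathbb E|\xi+d|$. Their signals satisfy $|\int_0^1f-f(0)|\le d$.

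Apply Lemma 4.1 at the centre $\bar S$, with $h=h_T$, $n=T\bar q/\sqrt b$ and $\chi(\sqrt b)=1$. Then $\psi=b^{-3/4}h_T^\beta/\sqrt{2\bar q}$. The perturbations satisfy $|\Omega_{h_T}|\le2\psi d\le\delta h_T^\beta$ and tend to zero in $C^1$. By (16), the perturbed drifts belong to the class for large $T$.

Hence (12) gives the lower bound $b^{-3/4}\mathbb E|\xi+d|$. Let $b\downarrow1$ and $\bar q\to q^\circ$. $\square$

### 4.4 Proofs of Lemmas 3.3 and 3.4

*Proof of Lemma 3.3.* Let $\mathcal M_t$ be the integral defining $\mathbb W(\phi)$, taken up to time $t$. By (10), $\langle\mathcal M\rangle_\infty=\|\phi\|_2^2$. Thus $E_t=\exp(i\mathcal M_t+\langle\mathcal M\rangle_t/2)$ is a bounded martingale, and $\mathbb W(\phi)\sim\mathcal N(0,\|\phi\|_2^2)$. Linearity in $\phi$ gives the first assertion.

Let $p(x)$ be the projection of $x$ on $I$, and define

$$A(\ell)=\int_0^\infty\mathbb I_{\{\lambda_t(p(X_t))<\ell\}}\,dt,\qquad\Lambda=\sup\{\ell\ge0:A(\ell)\le T\}.$$

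If $\ell=\min_I\lambda_T(y)$, the integrand vanishes after time $T$. If $\ell>\max_I\lambda_T(y)$, it equals one up to some time beyond $T$. This gives the two bounds on $\Lambda$.

Since $A$ is nondecreasing and left-continuous, $\{\Lambda\ge\ell\}=\{A(\ell)\le T\}$. These events form a $\pi$-system generating $\sigma(\Lambda)$. It is therefore enough to show that $A(\ell)$ is independent of $\mathbb W$ for each fixed $\ell>0$.

Let $\tau_\pm$ be the first time $\lambda_t(\pm r)$ reaches $\ell$. By (10),

$$A(\ell)=2r\ell+A_++A_-,\qquad A_\pm=\int_0^{\tau_\pm}\mathbb I_{\{\pm X_t>r\}}\,dt.$$

Fix $\mu>0$. For $x\ge r$ let $u(x)$ be the Laplace transform at $\mu$ of the hitting time of $r$ from $x$, and put $u=1$ on $(-\infty,r]$. Then $0<u\le1$ and $\frac12u''+Su'=\mu u$ almost everywhere on $(r,\infty)$. With $c_+=-u'(r+)/2$, the Itô–Tanaka formula shows that

$$u(X_t)\exp\Big(c_+\lambda_t(r)-\mu\int_0^t\mathbb I_{\{X_s>r\}}\,ds\Big)$$

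is a local martingale whose integrand vanishes when $X_t\le r$. Stopped at $\tau_+$, it is bounded and has terminal value $\exp(c_+\ell-\mu A_+)$. There is an analogous martingale for $A_-$.

These two martingales and $E$ have integrands with disjoint supports. Their product is therefore a bounded martingale, and

$$e^{\|\phi\|_2^2/2}\,\mathbb E_S\exp\big(-\mu A(\ell)+i\mathbb W(\phi)\big)$$

does not depend on $\phi$. Comparison with $\phi=0$ shows that the joint transform factorizes. $\square$

*Proof of Lemma 3.4.* Let $\tau_\ell$ be the first time $\lambda_t(0)$ reaches $\ell$. We first show that, if $20r\max(K,1/\ell)\le\eta\le1$, then

$$\mathbb P_S\Big(\sup_{y\in I}|\ln(\lambda_{\tau_\ell}(y)/\ell)|>\eta\Big)\le4\exp\Big(-\frac{\eta^2\ell}{800r}\Big).\tag{17}$$

Let $s(y)=\int_0^y\exp(-2\int_0^xS)\,dx$. The process $s(X)$ is a time-changed Brownian motion, with local time $s'(y)\lambda_t(y)$ at $s(y)$. On $I$ we have $|\ln s'|\le\eta/10$, so $s(r)\le2r$.

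Put $U_{s(y)}=s'(y)\lambda_{\tau_\ell}(y)$ for $y\ge0$. Split the path at its first visit to $0$. The two Ray–Knight theorems and the additivity of squared Bessel processes (Revuz and Yor, 1999, Chapter XI) give

$$U_a=\ell+2\big(a\wedge s(X_0)_+\big)+\mathcal M_a,\qquad\langle\mathcal M\rangle_a=4\int_0^aU_x\,dx,$$

where $\mathcal M$ is a continuous local martingale in $a$.

On $[0,s(r)]$, until $|\mathcal M|$ reaches $\eta\ell/5$, we have $|U-\ell|\le2\eta\ell/5$ and hence $\langle\mathcal M\rangle\le16\ell r$. By the exponential martingale inequality, this level is reached with probability at most $2\exp(-\eta^2\ell/(800r))$. If it is not reached, then on $[0,r]$

$$|\ln(\lambda_{\tau_\ell}(y)/\ell)|\le\eta/10-\ln(1-2\eta/5)\le\eta.$$

The same argument on $[-r,0]$ proves (17).

Apply (17) with $\eta=\varepsilon/2$ at each level $\ell_j=ne^{j\varepsilon/2}$, $j\ge0$. Let $G$ be the event that no exception occurs. Monotonicity of the local times in $t$ gives the stated properties on $G$.

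With $x=\varepsilon^2n/(3200r)$,

$$\mathbb P_S(G^c)\le4\sum_{j\ge0}e^{-x(1+j\varepsilon/2)}\le4e^{-x}\Big(1+\frac2{x\varepsilon}\Big).$$

This is at most $12e^{-x}/\varepsilon$ if $x\ge1$. For $x<1$ the claimed bound exceeds one. $\square$

### 4.5 Proof of Proposition 3.2

For $f\in\mathcal F$ the variables $Y(t_j)/t_j$ have the form (6), so $C_\beta\le C_{\beta,N}$. The rule $Z_0$ gives $C_{\beta,N}\le2$. It remains to find, for large $N$, a finitely supported prior on $\mathcal F_0$ with Bayes risk at least $C_{\beta,N}-c\ln N/N$.

Put $R=t_N$, $a=t_{-3N}$ and $H=(\beta+1)R^\beta$. Then

$$R^{2\beta+1}=N,\qquad a^{\beta+1/2}=N^{-3/2},\qquad H\le c\sqrt N.$$

**Step 1: bounding $\theta$.** Let $C'$ be the minimax risk in (6) under the restriction $|\theta|\le H$. Let $\Psi'$ be a rule with values in $[-H,H]$ and maximal risk at most $C'+1/N$ in the restricted problem.

Take an independent Brownian motion $W'$ and set

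$$\eta^2=\frac{12\ln N}{\beta^2N},\quad s^2=1+\eta^2,\quad Z'=Z_N+\frac{W'(R)}{\eta R},\quad Z_j''=Z_j-\frac{\eta W'(t_j)}{t_j}.$$

The Gaussian variables $Z'$ and $Z''$ are uncorrelated, hence independent. For large $N$, $Z'-\theta$ has mean at most $R^\beta$ in modulus and variance at most $\beta^2R^{2\beta}/(6\ln N)$. Therefore

$$\mathbb P(|Z'-\theta|>H)\le N^{-3},\qquad\mathbb E(Z'-\theta)^2\le H^2.$$

Given $Z'$, the vector $((Z_j''-Z')/s)_j$ has the form (6) with parameter $(\theta-Z')/s$. By the Cauchy–Schwarz inequality on the exceptional event, the rule $Z'+s\Psi'((Z''-Z')/s)$ has risk at most $s(C'+1/N)+cHN^{-3/2}$ for all real $\theta$. Averaging over $W'$ removes the randomization without increasing the risk. Thus

$$C_{\beta,N}\le C'+c\ln N/N.$$

**Step 2: choosing a prior.** The restricted problem has compact parameter and decision sets. Its laws are continuous in total variation, and its loss is continuous and convex in the decision. For such a problem the minimax risk is the supremum of the Bayes risks of finitely supported priors (Wald, 1950). Choose such a prior with Bayes risk at least $C'-1/N$.

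**Step 3: embedding it in $\mathcal F$.** For each support point $(\theta,(d_j))$, let $F$ interpolate linearly the values $F(0)=0$ and $F(t_j)=t_j(\theta+d_j)$, and keep $F$ constant after $R$. For the signals $F'$, the vector $(Y(t_j))_j$ is sufficient. With the targets $\theta$, the Bayes risk is thus unchanged.

Put $g(t)=F(t)-\theta t$ and $\kappa=N^{1/N}$. On $[t_j,t_{j+1}]$ we have $|g(t)|\le t_{j+1}^{\beta+1}\le\kappa t^{\beta+1}$. For $t\ge R$, convexity gives

$$|g(t)|\le R^{\beta+1}+H(t-R)\le t^{\beta+1}.$$

On $[0,a]$ replace $g$ by $g(a)(t/a)^{\beta+1}$. This moves the signal by at most $(\beta+1)N^{-3/2}$ in $L^2$, and so costs at most $c/N$ in Bayes risk.

For the resulting signal $f=\theta+g'$ we have $f(0)=\theta$ and $f/\kappa\in\mathcal F$. Observing $f/\kappa$ is equivalent to observing $f$ at the larger noise level $\kappa$. Hence the prior on the functions $f/\kappa$ has Bayes risk at least $(C'-c/N)/\kappa$.

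**Step 4: smoothing.** Multiply $g$ by the cutoff $\zeta(t/\varepsilon)$ of Section 4.3, with $2\varepsilon<a$. This preserves the constraint and makes $f$ constant near zero. It changes $f$ by $O(\varepsilon^\beta)$ on $[0,2\varepsilon]$.

Next replace $f(t)$ by $\int f(ut)\omega(u)\,du$, where $\omega$ is a smooth probability density supported in $[1-\varepsilon,1]$. The set $\mathcal F$ is convex and stable under $f\mapsto f(u\,\cdot)$ for $0<u\le1$. So the new signals, divided by $\kappa$, lie in $\mathcal F_0$. Their targets are unchanged, and they converge in $L^2$ to the old signals as $\varepsilon\to0$. Stability completes the proof. $\square$

### 4.6 Proof of Proposition 3.7

Let $f_h(t)=(\beta+1)(h^\beta-t^\beta)_+$ and $Q_h=f_h/\int f_h$. Then $\pm f_h\in\mathcal F$, and

$$\|f_h\|_2^2=\beta^2v_\beta h^{2\beta+1},\qquad\|Q_h\|_2^2=v_\beta/h.$$

The uniform prior on $\pm f_h$ has Bayes risk $2f_h(0)\mathbb P(\xi>\|f_h\|_2)$. This is the stated lower bound.

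For $f\in\mathcal F$, put $g(t)=\int_0^t(f-f(0))$. The bias of $\int Q_h\,dY$ is $-\int_0^hQ_h'g$. Since $Q_h'\le0$ and $|g(t)|\le t^{\beta+1}$, its modulus is largest at $\pm f_h$, where it equals

$$f_h(0)-\|Q_h\|_2\|f_h\|_2=\tfrac12v_\beta h^\beta.$$

Given any affine rule with $Q\ne0$, choose $h$ with $\|Q_h\|_2=\|Q\|_2$. By the Cauchy–Schwarz inequality, its absolute bias at one of $\pm f_h$ is at least this value. Constant rules have infinite maximal risk. This identifies $A_\beta$.

For an optimal $h$, write $\int Q_h\,dY=Y(h)/h+V$. The variable $V$ is nondegenerate Gaussian and independent of $Y(h)$. Moreover

$$Y(h)/h-f(0)=d+\xi/\sqrt h,\qquad|d|\le h^\beta,\qquad|\mathbb EV|\le2h^\beta.$$

Replace $V$ by its projection on $[-h^\beta,h^\beta]$. This strictly decreases $|d+V|$ when $|V|>h^\beta$ and leaves it unchanged otherwise. Since $\mathbb E|x+\xi/\sqrt h|$ is strictly increasing in $|x|$, the risk decreases strictly. The gain is a positive continuous function of $(d,\mathbb EV)$ on a compact rectangle, so it is bounded away from zero. Hence $C_\beta<A_\beta$. $\square$
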